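\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\usepackage[ruled, linesnumbered]{algorithm2e}
\usepackage[authoryear, round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Sc}{\mathrm{Sc}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Anonymous common nodes as seeds:\\ the overlap threshold for unseeded graphon matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two unlabeled networks on $n$ nodes are generated from the same unknown graphon, with conditionally independent edges. They have $m$ individuals in common, and we are not told which. We ask how large $m$ must be for these anonymous individuals to do the work of seeds. Uniformly over graphons with a Lipschitz derivative, every node can be matched to a node with asymptotically the same graphon slice if and only if $m/(n^{3/4}\sqrt{\log n})\to\infty$. A polynomial-time method attains this threshold without rank, eigengap or identifiability conditions. For $m\ge n^{3/4+\delta}$ its error is polynomially small, whereas the known guarantee is logarithmic and concerns a weaker loss. For $m\le n^{3/4+o(1)}$, a polynomial rate in polynomial time, even in that weaker loss, would put graph isomorphism in RP. For graphons that are only Lipschitz, the method succeeds once $m\gg n^{6/7}\log^2 n$.
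\end{abstract}

\section{Introduction}

Graph matching seeks a permutation $\pi$ that makes
\begin{equation}
\Loss(\pi)=\frac1n\Big\{\sum_{i,j}\big(W^{(1)}_{ij}-W^{(2)}_{\pi(i)\pi(j)}\big)^2\Big\}^{1/2}
\label{loss}
\end{equation}
small, where the edge probability matrices $W^{(1)},W^{(2)}$ are seen only through one random network each. When both matrices come from the same Lipschitz graphon, \citet{zhang2018a} achieves a loss of order $(\log\log n/\log n)^{1/2}$ in polynomial time. The rate is slow because the method tries every correspondence between two sets of sampled nodes, so these sets must be tiny. Moreover, a small loss does not mean that matched nodes are alike. If the graphon has a symmetry, it can be applied to one network without changing \eqref{loss}.

The model of \citet{zhang2018a} allows the latent positions of the two networks to be dependent, but the method does not use the dependence. Its simplest source is that some individuals appear in both networks. If we knew who they were, they would be seeds, and seeds remove both difficulties above. This paper asks whether they can serve the same purpose when we do not know who they are, and how many are needed.

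Much of the theory of unseeded matching concerns correlated edges, for which efficient methods are available \citep{ding2021,ding2023}. Partial overlap has been studied in that setting by \citet{hu2020}, \citet{huang2024} and \citet{huangyang2026}. These works use the agreement of individual edges across the networks, a signal that is absent here.

A second line of work uses latent geometry. It includes low-rank graphons \citep{zhang2018b}, Gaussian point clouds observed through inner products or distances \citep{wang2022}, and seeded matching of random dot product graphs \citep{qi2025}. Recently, \citet{huang2026} obtained exact recovery in polynomial time for spherical geometric graphs of at least polylogarithmic dimension. These guarantees need low rank or a specific kernel, and the recovery results assume that every node has a partner. Closest in spirit to our problem is the broken sample problem of detecting dependence between two unpaired samples \citep{bai2005,jiao2025}. There the samples are observed and their law is known. We observe neither the latent positions nor the graphon, and the two networks have no common coordinate system.

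We show that a vanishing fraction of anonymous common nodes suffices, and we find how many. For graphons with a Lipschitz derivative the threshold is $n^{3/4}\sqrt{\log n}$. Above it, a polynomial-time method resolves all symmetries of the graphon (Theorem~\ref{thm:upper}). At or below it, no method does (Theorem~\ref{thm:lower}). The exponent $3/4$ also determines when \eqref{loss} can be made polynomially small in polynomial time, unless graph isomorphism is in RP (Theorem~\ref{thm:gi}). For the full Lipschitz class we place the critical exponent between $3/4$ and $6/7$, but do not determine it.

\section{Set up}

Fix $L\ge1$. Let $\cF_1$ be the class of symmetric $f:[0,1]^2\to[0,1]$ that are $L$-Lipschitz in each argument. Let $\cF_2$ consist of those $f\in\cF_1$ for which $\partial f(x,y)/\partial x$ exists and is $L$-Lipschitz in $x$. Positive constants $C,c$ depend only on $L$ and may change between occurrences. Dots denote derivatives, and $\|\cdot\|$ is the Euclidean norm.

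Each network has node set $\{1,\ldots,n\}$. A uniformly random partial matching $\cM$ of size $m$ specifies which nodes of the two networks are the same individual. The $2n-m$ individuals have independent Uniform$(0,1)$ latent positions. We write $\xi_i$ for the positions in network 1 and $\eta_j$ for those in network 2, so that $\xi_i=\eta_j$ when $(i,j)\in\cM$. Put
$$
W^{(1)}_{ij}=f(\xi_i,\xi_j),\qquad W^{(2)}_{ij}=f(\eta_i,\eta_j).
$$
Given the positions, the variables $A^{(\ell)}_{ij}\sim\mathrm{Bernoulli}(W^{(\ell)}_{ij})$, for $i<j$ and $\ell=1,2$, are independent. We observe only the symmetric matrices $A^{(1)},A^{(2)}$, whose diagonals are zero.

Most nodes have no true partner. We therefore ask that each node be matched to one that connects to the population in the same way, and measure this by
\begin{equation}
\Err(\pi)=\max_i\big\|f(\xi_i,\cdot)-f(\eta_{\pi(i)},\cdot)\big\|_\infty .
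\label{err}
\end{equation}
Changing one argument of $f$ at a time gives $\Loss(\pi)\le2\,\Err(\pi)$. No reverse inequality holds. For example, if $f(x,y)$ is a function of $\cos2\pi(x-y)$, a matching that rotates all positions has small loss, but is penalized by \eqref{err}.

The overlap scales for the two classes are
$$
m_1=n^{6/7}\log^2n,\qquad m_2=n^{3/4}\sqrt{\log n}.
$$

\section{Our method}

The idea is to look for histograms that agree too well. Fix a node and record its normalized number of common neighbors with each other node. These co-degrees are accurate to order $n^{-1/2}$, so we can sort them into about $\sqrt n$ bins. If we do this for the same individual in both networks, the common nodes fall into the same bins and cancel in the difference of the histograms. This lowers the squared distance between the histograms by an amount of order $m$, while that squared distance fluctuates on the scale $n^{3/4}$.

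Two refinements are needed. First, we count only nodes that resemble a chosen anchor. If the anchors in the two networks are dissimilar, no individual is counted twice. Then there is no cancellation, even if a symmetry of $f$ exchanges the anchors. Second, each network distorts its co-degrees systematically by order $n^{-1/2}$, and the resulting difference in means would hide the cancellation. We remove it by a projection.

The inputs are the class index $\beta\in\{1,2\}$ and a small $\eps>0$. Set
$$
N=\eps^8n,\qquad h=\begin{cases}n^{-2/7},&\beta=1,\\ \eps^{-11}n^{-1/2},&\beta=2,\end{cases}\qquad \Lambda=\eps^{-4}nh .
$$
We describe the construction for $A=A^{(1)}$. Primes mark the corresponding objects in network 2.

\paragraph{Features.} Independently in each network, each node receives at most one role. It joins each of the four \emph{auxiliary} sets $Q,R_0,R_1,R_2$ with probability $\eps^8$, and the \emph{test} set $S$ with probability $\eps$. Members of $Q$ are \emph{anchors}. For $k=0,1$ and anchors $a,b$, let
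$$
\hat g_k(i,b)=\frac1N\sum_{l\in R_k}A_{il}A_{bl},\qquad
\hat d(i,a)=\max_{b\in Q\setminus\{i,a\}}|\hat g_0(i,b)-\hat g_0(a,b)|,
$$
and put $w_a(i)=(1-\hat d(i,a)/\eps)_+$. The dissimilarity $\hat d$ is that of \citet{zhang2017}.

Bin $j$ is the interval $[jh,(j+1)h)$, for $0\le j\le1/h$. Let $\psi(u)=u^3(1-u)^3(1-2u)$ on $[0,1]$ and $\psi=0$ elsewhere, so that $\psi\in C^2$ and $\int\psi=0$. Define vectors indexed by bins,
$$
\Psi(t)=\big(\psi(t/h-j)\big)_j,\qquad \Psi_1(t)=\big(\dot\psi(t/h-j)\big)_j .
$$
Given distinct anchors $a,b$, the \emph{feature} of a test node $i$ is
$$
x_i=w_a(i)\,\Psi\big(\hat g_1(i,b)\big).
$$
It has norm at most one and at most one nonzero coordinate. We say that $i$ \emph{falls in} the bin containing $\hat g_1(i,b)$.

\paragraph{Queries.} A \emph{query} consists of distinct $a,b\in Q$, distinct $a',b'\in Q'$, a set $J$ of bins and an orthogonal projection $\Pi$, chosen as follows.

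If $\beta=2$, then $J$ is any run of $\lfloor\eps^4/h\rfloor$ consecutive bins, and $\Pi$ is the coordinate projection onto $J$.

If $\beta=1$, call bin $j$ \emph{crowded} in network 1 if more than $\eps^{-2}Nh$ nodes $i\in R_2$ satisfy $|\hat g_0(i,b)-jh|\le3h$. Sample $\lceil\eps^2/h\rceil$ nodes $l\in R_0$ without replacement and form
$$
\widehat\Gamma_l=\frac1N\sum_{i\in R_2}w_a(i)\,\Psi_1\big(\hat g_0(i,b)\big)A_{il}.
$$
Do the same in network 2. Let $J$ be the set of bins crowded in neither network. Let $\Pi$ project onto the vectors that are supported on $J$ and orthogonal to all $\widehat\Gamma_l$ and $\widehat\Gamma'_l$. This is a form of Neyman's orthogonalization against nuisance directions.

\paragraph{Scores.} The score of a query is $-\infty$ if more than $\Lambda$ test nodes of either network fall in some bin of $J$. Otherwise it is
\begin{equation}
\Sc=\sum_{i\in S}\|\Pi x_i\|^2+\sum_{i\in S'}\|\Pi x'_i\|^2-\Big\|\Pi\Big(\sum_{i\in S}x_i-\sum_{i\in S'}x'_i\Big)\Big\|^2 .
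\label{score}
\end{equation}
Up to sign, this is a closeness statistic of the type used by \citet{chan2014}, read in the opposite tail. Unusually close empirical distributions also drive the degree profile method of \citet{ding2021} and the histogram test of \citet{jiao2025}.

\medskip
\begin{algorithm}[H]
\caption{Matching through anonymous common nodes}
\label{alg}
\KwIn{$A^{(1)},A^{(2)}$, $\beta$ and $\eps$}
\KwOut{A permutation $\hat\pi$}
Assign the roles and compute the score of every query\;
For each node $i$ of network 1 and $i'$ of network 2, let $\Sc(i,i')$ be the largest score of a query with $\hat d(i,a)\le\eps$ and $\hat d'(i',a')\le\eps$, or $-\infty$ if there is none\;
Return a permutation maximizing $\min_i\Sc(i,\pi(i))$.
\end{algorithm}
\medskip

If an auxiliary set is too small for these definitions, we return any permutation. There are at most $n^5$ queries, each evaluated by linear algebra in dimension at most $n$. The last step is a bottleneck assignment problem. The running time is thus bounded by a fixed polynomial in $n$.

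\section{Proof of consistency}

\begin{theorem}
\label{thm:upper}
There is $\eps_0>0$, depending only on $L$, with the following property. Let $\beta\in\{1,2\}$, $f\in\cF_\beta$, $\eps\le\eps_0$ and $m\ge\eps^{-30}m_\beta$. With probability at least $1-C\eps$, Algorithm~\ref{alg} satisfies
$$
\Loss(\hat\pi)\le2\,\Err(\hat\pi)\le C\eps^{1/3}.
$$
\end{theorem}

Taking $\eps=(m_\beta/m)^{1/30}$ gives $\E\,\Err(\hat\pi)\le C(m_\beta/m)^{1/90}$. This tends to zero when $m/m_\beta\to\infty$, and is polynomially small when $m\ge n^\delta m_\beta$.

Put $\tau=m\eps^7$. We will show that queries with dissimilar anchors score at most $C\tau$, while near every position some query scores at least $c\tau/\eps$.

\subsection{Preliminaries}

Since $m\le n$, the hypothesis forces $\eps\ge n^{-1/120}$. In particular $n$ is large when $\eps_0$ is small. Let $s=C_1\sqrt{\log n/N}$ for a large constant $C_1$. Substitution gives, for both values of $\beta$,
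\begin{equation}
s+h\le\eps^{10},\qquad h\sqrt N\ge\eps^{-7},\qquad \Lambda\sqrt{(\log n)/h}\le\eps\tau .
\label{params}
\end{equation}
In this section, ``with high probability'' means with probability $1-O(n^{-10})$.

Define
$$
g(x,z)=\int_0^1f(x,u)f(z,u)\,du,\qquad d(x,y)=\max_z|g(x,z)-g(y,z)| .
$$
Then $d$ is a pseudometric and $d(x,y)\le L|x-y|$. Taking $z=x$ and $z=y$ shows that $\|f(x,\cdot)-f(y,\cdot)\|_2^2\le2d(x,y)$. A $2L$-Lipschitz function with supremum norm $M\le1$ has modulus at least $M/2$ on an interval of length $M/(4L)$. Therefore
\begin{equation}
\|f(x,\cdot)-f(y,\cdot)\|_\infty^3\le32L\,d(x,y).
\label{sup}
\end{equation}
If $\max d\le2\eps$, every permutation satisfies the theorem. We assume from now on that $\max d>2\eps$.

\paragraph{Poisson model.} The scores depend only on individuals who hold a role. Consider separately the common individuals and those exclusive to each network. In each of these three groups, the number of role holders is binomial with success probability at most $4\eps$. A binomial law with success probability $r$ is within total variation distance $r$ of the Poisson law with the same mean \citep{barbour1984}. At a one-time cost of $12\eps$ in probability, we may thus study the scores in the \emph{Poisson model}, where the individuals with each combination of roles form independent Poisson processes on $[0,1]$. Lemmas~\ref{lem:false}--\ref{lem:true} refer to this model. Within one network, $Q,R_0,R_1,R_2,S$ are then independent, with intensities $N,N,N,N,\eps n$.

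We use the following consequence of the formula for Poisson cumulants. If $Z$ is the centered sum of a bounded vector $z$ over a Poisson process with intensity measure $\nu$, then $Z$ has covariance $\Sigma=\int zz^T\,d\nu$, and
\begin{equation}
\E\|Z\|^2=\int\|z\|^2d\nu,\qquad \mathrm{Var}\,\|Z\|^2=2\|\Sigma\|_F^2+\int\|z\|^4d\nu .
\label{poisson}
\end{equation}

\paragraph{Accuracy of co-degrees.} In either model, the following statements hold with high probability, by Bernstein's inequality and union bounds. Each auxiliary set has between $N/2$ and $2N$ elements, and each interval of length $s$ contains three anchors. For $k=0,1$, all nodes $i$, and all anchors $a$ and $b\ne i$,
\begin{gather}
|\hat g_k(i,b)-g(\xi_i,\xi_b)|\le s,\qquad |\hat d(i,a)-d(\xi_i,\xi_a)|\le Cs,\label{acc1}\\
\sup_y\Big|\frac1N\sum_{l\in R_k}f(y,\xi_l)A_{bl}-g(y,\xi_b)\Big|\le s .\label{acc2}
\end{gather}
The second bound in \eqref{acc1} follows from the first and the density of the anchors. For \eqref{acc2} it suffices to check a grid of mesh $1/n$.

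A \emph{fresh node at $y$} is an additional test node with position $y$ and newly drawn edges. By \eqref{acc2} and Hoeffding's inequality, given the auxiliary nodes, it satisfies \eqref{acc1} with $2s$ in place of $s$ with high probability, for each $y$. When no position is specified, it is uniform.

\paragraph{Conditioning.} We cannot coordinate the roles across the networks, so some care is needed. Let $\cA$ be generated by all individuals who are auxiliary in at least one network: their roles, their positions, the edges among them, and the sampling used for $\widehat\Gamma_l,\widehat\Gamma'_l$. All queries are $\cA$-measurable.

Call an individual \emph{tied} if it is a test node in one network and auxiliary in the other, and call the remaining test individuals \emph{free}. Each test individual has a pair of features $(x,x')$, where the feature is zero in a network in which it is not a test node. Given $\cA$, the tied features are fixed, and the free individuals with their features form a Poisson process. For a given query, write
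$$
\sum_{i\in S}x_i-\sum_{i\in S'}x'_i=\mu+Z,
$$
where $\mu$ is the conditional mean given $\cA$. Then $Z$ is the centered sum of $z=x-x'$ over the free individuals. The tied test nodes of each network have intensity
$$
\lambda=4m\eps^9=4\eps^2\tau .
$$

\subsection{Queries with dissimilar anchors}

\begin{lemma}
\label{lem:false}
With probability at least $1-C\eps^2$, every query with $d(\xi_a,\eta_{a'})>3\eps$ has score at most $C\tau$.
\end{lemma}

\begin{proof}
By Markov's inequality, there are at most $\tau$ tied individuals except with probability $8\eps^2$. Condition on $\cA$, fix such a query, and discard all coordinates outside $J$. Suppose some bin of $J$ receives more than $2\Lambda$ free individuals in expectation in one network. Then the score is $-\infty$ except with probability $e^{-c\Lambda}$. Since $\Lambda\ge\sqrt n$, we may assume that there is no such bin.

Delete the free individuals who have positive weight in both networks. What remains is still a Poisson process, and we define $\mu,Z$ from it. On \eqref{acc1} nobody is deleted, since such an individual would be within distance $\eps+Cs$ of both anchors.

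Each remaining free individual contributes to at most one coordinate. Hence the $Z_j$ are independent centered Poisson sums, with jumps bounded by one and intensity at most $4\Lambda$. Let $e$ be a unit vector parallel to $\Pi\mu$. Since $-\|\Pi\mu\|^2-2\langle\Pi\mu,Z\rangle\le\langle e,Z\rangle^2$, we have
\begin{equation}
\Sc\le\tau+\sum_{\rm free}\|\Pi z\|^2-\|\Pi Z\|^2+\langle e,Z\rangle^2 .
\label{falsebound}
\end{equation}
The two middle terms have the same mean by \eqref{poisson}. By Bernstein's inequality, with high probability the sum is within $C\sqrt{\Lambda(\log n)/h}$ of its mean, and $\langle e,Z\rangle^2\le C\Lambda\log n$.

The same inequality shows that $Z_j1\{|Z_j|\le\Lambda\}$ has sub-Gaussian norm at most $K=C\sqrt\Lambda$. This truncation alters $Z_j$ with probability $O(e^{-c\Lambda})$ and its first two moments by $O(e^{-c\Lambda})$. For independent centered coordinates with sub-Gaussian norms at most $K$, the Hanson--Wright inequality \citep{rudelson2013} bounds the probability that $\|\Pi Z\|^2$ deviates from its mean by $u$ by
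$$
2\exp\big[-c\min\{u^2/(K^4\,\mathrm{rank}\,\Pi),\ u/K^2\}\big].
$$
As $\mathrm{rank}\,\Pi\le2/h$, the deviation is at most $C\Lambda\sqrt{(\log n)/h}$ with high probability. Now \eqref{falsebound} and \eqref{params} give $\Sc\le C\tau$. A union bound over the queries completes the proof.
\end{proof}

\subsection{Queries with common anchors}

Fix $y_0\in[0,1]$. Since $\max d>2\eps$ and $d$ is continuous, there is a nearest point $y_1$ with $d(y_0,y_1)=\eps/3$. Let $I$ be the interval between them, and choose $z_0$ with $|g(y_0,z_0)-g(y_1,z_0)|=\eps/3$.

Individuals who are anchors in both networks have intensity $m\eps^{16}$. With high probability, two distinct such individuals $a=a'$ and $b=b'$ lie within $\eps^2$ of $y_0$ and $z_0$, respectively. Condition on the positions of the common anchors, fix these two, and set
$$
w(y)=\big(1-d(y,\xi_a)/\eps\big)_+,\qquad t(y)=g(y,\xi_b).
$$
Then $w\ge1/2$ on $I$, and $t(I)$ is an interval of length at least $\eps/4$. Call a bin \emph{covered} if it lies in $t(I)$. For a covered bin, $|\dot t|\le L$ gives
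\begin{equation}
\int w(y)^2\psi(t(y)/h-j)^2dy\ \ge\ \frac1{4L}\int_I\psi(t(y)/h-j)^2|\dot t(y)|\,dy\ \ge\ ch .
\label{covered}
\end{equation}

For a fresh node $i$ at $y$, let $w_1(y)$ and $t_1(y)$ be the conditional means of $w_a(i)$ and $\hat g_1(i,b)$ given $\cA$, and write $\hat g_1(i,b)=t_1(y)+e_y$. Thus
\begin{equation}
t_1(y)=\frac1N\sum_{l\in R_1}f(y,\xi_l)A_{bl},\qquad \mathbb P(|e_y|\ge u\mid\cA)\le2e^{-Nu^2},
\label{tail}
\end{equation}
where we used $|R_1|\le2N$. The edges to $R_0$ and $R_1$ are independent given $y$. So the conditional mean feature of a fresh node is
\begin{equation}
p=\int w_1(y)\,\E\big[\Psi(t_1(y)+e_y)\mid\cA\big]\,dy .
\label{mean}
\end{equation}
Define $p'$ likewise. The next lemma is the only place where the two classes are treated differently.

\begin{lemma}
\label{lem:proj}
With probability at least $1-C\eps^2$, there is an $\cA$-measurable choice of a query with these anchors such that:
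\begin{itemize}
\item[(a)] in each network, a fresh node falls in any given bin of $J$ with conditional probability at most $C\eps^{-4}h$;
\item[(b)] $\sum_{j\ \mathrm{covered}}\Pi_{jj}\ge c\eps^4/h$;
\item[(c)] $\eps^2n^2\|\Pi(p-p')\|^2\le C\tau$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof for $\beta=2$]
We choose $J$ away from near-critical values, as in the quantitative Sard theorem of \citet{yomdin1983}. By \eqref{tail}, $\dot t_1$ is $2L$-Lipschitz. Call a value \emph{singular} if, in either network, it equals $t_1(0)$, $t_1(1)$, or $t_1(y)$ for some $y$ with $|\dot t_1(y)|\le\eps^2$.

Cut $[0,1]$ into $\lceil\eps^{-2}\rceil$ equal pieces. A piece containing such a $y$ has an image of length at most $C\eps^4$. Hence the $2\eps^4$-neighborhood of the singular values has measure at most $C\eps^2$. It follows that $t(I)$ contains a closed interval $V$ of length $4\eps^4$ without singular values. Choose $J$ in the middle half of $V$. All its bins are covered, which gives (b).

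The set $t_1^{-1}(V)$ is a union of intervals, which we call branches. Each is mapped monotonically onto $V$ with $|\dot t_1|>\eps^2$. The derivative has opposite signs on consecutive branches, so they are at least $c\eps^2$ apart, and there are at most $C\eps^{-2}$ of them. For uniform $y$, the density of $t_1(y)$ on $V$ is therefore at most $C\eps^{-4}$. Integrating the tail bound \eqref{tail}, each bin of $J$ has probability at most
$$
C\eps^{-4}(h+N^{-1/2})+2e^{-N\eps^8}\le C\eps^{-4}h .
$$
This proves (a).

For (c), fix $j\in J$ and put $\Phi(y,u)=\E[\psi((u+e_y)/h-j)\mid\cA]$, so that $p_j=\int w_1(y)\Phi(y,t_1(y))\,dy$. We need three facts.

First, $\int\Phi(y,u)\,du=0$ for every $y$. With $\Delta=h+s$, both the supremum and the integral of $|\Phi(y,\cdot)|$ over $|u-jh|>\Delta$ are $O(n^{-10})$, by \eqref{tail}.

Second, $w_1$ is $C/\eps$-Lipschitz. Indeed, fresh nodes at $y$ and $\tilde y$ can be coupled so that at most $2NL|y-\tilde y|$ of their edges to $R_0$ differ in expectation. Each such edge changes the weight by at most $1/(N\eps)$.

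Third, $\Phi$ is $C$-Lipschitz in $y$. For any $\phi\in C^2$, the mean value theorem gives
$$
\Big|\frac{d}{dr}\Big\{r\,\phi\Big(\frac{1-r}N\Big)+(1-r)\,\phi\Big(\frac{-r}N\Big)\Big\}\Big|\le\frac{\|\ddot\phi\|_\infty}{N^2}.
$$
Now $Ne_y$ is a sum of at most $2N$ centered Bernoulli variables whose parameters are $L$-Lipschitz in $y$. Changing them one at a time bounds the Lipschitz constant by $C/(Nh^2)\le C$.

On each branch substitute $u=t_1(y)$, with inverse $y(u)$. Up to $O(n^{-10})$, $p_j$ is the sum over the branches of
$$
\int_{|u-jh|\le\Delta}\frac{w_1(y(u))\,\Phi(y(u),u)}{|\dot t_1(y(u))|}\,du .
$$
For fixed $u$, the integrand is $C\eps^{-4}$-Lipschitz as a function of the point on the branch. Also $|y(u)-y(jh)|\le\Delta\eps^{-2}$. Replacing $y(u)$ by $y(jh)$ thus changes the integral by at most $C\eps^{-6}\Delta^2$. After this replacement it is $O(\eps^{-2}n^{-10})$, by the first fact.

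Summing over the branches gives $|p_j|\le C\eps^{-8}\Delta^2$, and likewise for $p'_j$. Since $\Delta\le Ch\sqrt{\log n}$ and $|J|\le\eps^4/h$,
$$
\eps^2n^2\|\Pi(p-p')\|^2\le C\eps^{-10}n^2h^3\log^2n=C\eps^{-43}n^{1/2}\log^2n\le C\tau .
$$
The last step uses $\tau\ge\eps^{-23}n^{3/4}$ and $\eps^{-20}\le n^{1/6}$.
\end{proof}

\begin{proof}[Proof for $\beta=1$]
Here $2s\le h$, $h^2\le\eps s$ and $\eps^{-2}h^2\log n\le Cs$. Each node of $R_2$ is counted for at most seven bins, so at most $14\eps^2/h$ bins are crowded in each network. The kernel of $\Pi$ therefore has dimension $\sum_j(1-\Pi_{jj})\le C\eps^2/h$. At least $\eps/(5h)$ bins are covered, and (b) follows.

Let $B_j=\{y:|t(y)-jh|\le2h\}$. If bin $j$ is uncrowded, then by \eqref{acc1} the set $B_j$ contains at most $\eps^{-2}Nh$ nodes of $R_2$. By a Chernoff bound, with high probability all such $B_j$ have measure at most $2\eps^{-2}h$. A fresh node outside $B_j$ falls in bin $j$ with probability $O(n^{-10})$. This proves (a).

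For (c), we compare both means with $\bar p=\int w(y)\Psi(t(y))\,dy$. Let $\Pi_1$ be defined like $\Pi$, but using only the crowded bins and the vectors $\widehat\Gamma_l$ of network 1. Then $\|\Pi u\|\le\|\Pi_1u\|$ for every $u$, and $\Pi_1$ does not depend on $R_1$. Put
$$
\Gamma(z)=\int w(y)\Psi_1(t(y))f(y,z)\,dy .
$$

We first show that $\Pi_1$ nearly annihilates every $\Gamma(z)$. Fix an uncrowded $j$. In the $j$th coordinate of $\widehat\Gamma_l$, replace $w_a(i)$ and $\hat g_0(i,b)$ by $w(\xi_i)$ and $t(\xi_i)$. At most $\eps^{-2}Nh$ summands change, each by at most $Cs/h$. By Bernstein's inequality, the resulting normalized sum is within $Cs$ of its mean $\Gamma(\xi_l)_j$ with high probability. Thus
$$
|(\widehat\Gamma_l-\Gamma(\xi_l))_j|\le C\eps^{-2}s .
$$
With high probability, every $z$ is within $C\eps^{-2}h\log n$ of a sampled $\xi_l$. Since $\Gamma(\cdot)_j$ is $C\eps^{-2}h$-Lipschitz, the last display also holds with $\Gamma(z)$ in place of $\Gamma(\xi_l)$ for this $l$. As $\Pi_1$ annihilates $\widehat\Gamma_l$ and the crowded coordinates,
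\begin{equation}
\sup_z\|\Pi_1\Gamma(z)\|^2\le C\eps^{-4}s^2/h .
\label{kill}
\end{equation}

Next expand \eqref{mean}. We have $|w_1-w|\le Cs/\eps$, $|t_1-t|\le s$ and $\E[e_y^2\mid\cA]\le s^2$. Replace $w_1$ by $w$ and expand $\psi$ to first order at $t(y)/h-j$. The error in the integrand is $O(s/\eps+s^2/h^2)=O(s^2/h^2)$ on $B_j$, and $O(n^{-10})$ elsewhere. Using the formula for $t_1$ in \eqref{tail}, we obtain
$$
p-\bar p=\frac1h\Big\{\frac1N\sum_{l\in R_1}A_{bl}\Gamma(\xi_l)-\int f(\xi_b,z)\Gamma(z)\,dz\Big\}+r,
$$
where $|r_j|\le C\eps^{-2}s^2/h$ for uncrowded $j$. In particular $\|\Pi_1r\|^2\le C\eps^{-4}s^4/h^3$.

Given $\Pi_1$, the first term on the right is a centered Poisson sum. By \eqref{poisson} and \eqref{kill}, its image under $\Pi_1$ has second moment at most $C\eps^{-4}s^2/(Nh^3)\le C\eps^{-4}s^4/h^3$. By Markov's inequality, with probability at least $1-C\eps^2$,
$$
\eps^2n^2\|\Pi(p-\bar p)\|^2\le C\eps^{-4}n^2s^4/h^3\le C\eps^{-20}n^{6/7}\log^2n\le C\tau .
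$$
The same holds for $p'$, with the same $\bar p$ because the anchors are common. This proves (c).
\end{proof}

\begin{lemma}
\label{lem:true}
With probability at least $1-C\eps^2$, the query in Lemma~\ref{lem:proj} has score at least $c\tau/\eps$.
\end{lemma}

\begin{proof}
Given the auxiliary nodes of one network, its bin counts are Poisson. With high probability, every count with mean at most $\Lambda/2$ is at most $\Lambda$. By (a) this includes all bins of $J$, so the score is given by \eqref{score}.

Let $X,X'$ be the sums of the tied features in the two networks. Then
$$
\mu=\eps n(p-p')+(X-\lambda p)-(X'-\lambda p').
$$
Given only the auxiliary nodes of network 1 and the edges among them, its tied test nodes are fresh nodes arriving with intensity $\lambda$. Hence $\E\|X-\lambda p\|^2\le\lambda=4\eps^2\tau$, and likewise for $X'$. Together with (c), this gives $\|\Pi\mu\|^2\le C\tau$ with probability at least $1-C\eps^2$.

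Dropping the tied terms from the first two sums in \eqref{score},
\begin{equation}
\Sc\ge U-2\langle\Pi\mu,Z\rangle-\|\Pi\mu\|^2,\qquad U=\sum_{\rm free}\big(\|\Pi x\|^2+\|\Pi x'\|^2\big)-\|\Pi Z\|^2 .
\label{truebound}
\end{equation}
Individuals who are test nodes in both networks have intensity $m\eps^2$. Let $(x,x')$ now be the features of one such individual, at a uniform position $y$. By \eqref{poisson},
$$
\E[U\mid\cA]=2m\eps^2\,\E[\langle\Pi x,\Pi x'\rangle\mid\cA].
$$

Both features approximate $v=w(y)\Psi(t(y))$. Indeed, $\Psi$ is $C/h$-Lipschitz. Before conditioning on $\cA$, the variable $N\hat g_1(i,b)$ is Poisson with mean $Nt(y)$. So \eqref{acc1} and \eqref{params} give
$$
\E\big(\|x-v\|+\|x'-v\|\big)\le C\big\{s/\eps+1/(h\sqrt N)\big\}\le C\eps^7 .
$$
With probability at least $1-\eps^2$, the same expectation given $\cA$ is at most $C\eps^5$. Since $v$ has at most one nonzero coordinate, \eqref{covered} and (b) give
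$$
\E[\|\Pi v\|^2\mid\cA]=\sum_j\Pi_{jj}\,\E v_j^2\ge c\eps^4 .
$$
All three vectors have norm at most one, so $\E[U\mid\cA]\ge2m\eps^2(c\eps^4-C\eps^5)\ge c\tau/\eps$.

It remains to bound the fluctuations given $\cA$. Restrict the features to $J$. By (a), the covariance of $Z$ has operator norm at most $C\Lambda$, and individuals with a nonzero feature have total intensity at most $C\Lambda/h$. By \eqref{poisson},
$$
\mathrm{Var}(U\mid\cA)\le C\Lambda^2/h,\qquad \mathrm{Var}(\langle\Pi\mu,Z\rangle\mid\cA)\le C\Lambda\tau .
$$
Both are at most $C\eps^2\tau^2$ by \eqref{params}. Chebyshev's inequality and \eqref{truebound} yield $\Sc\ge c\tau/\eps-C\tau$ with the required probability. For small $\eps_0$ this proves the lemma.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:upper}}

Apply Lemma~\ref{lem:true} to each $y_0$ in a grid of mesh $\eps/(4L)$, apply Lemma~\ref{lem:false}, and return to the original model. The total failure probability is at most $C\eps$.

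Let $\pi^*$ pair the nodes in the order of their latent positions. By the Dvoretzky--Kiefer--Wolfowitz inequality for each sample, $|\xi_i-\eta_{\pi^*(i)}|\le\eps^2$ for all $i$ with high probability. Take the query attached to the grid point nearest $\xi_i$. By \eqref{acc1}, it has $\hat d(i,a)\le\eps$ and $\hat d'(\pi^*(i),a')\le\eps$. Thus $\min_i\Sc(i,\pi^*(i))\ge c\tau/\eps$, and the same holds for the maximizer $\hat\pi$.

For small $\eps_0$, this exceeds the bound in Lemma~\ref{lem:false}. The query attaining $\Sc(i,\hat\pi(i))$ therefore has $d(\xi_a,\eta_{a'})\le3\eps$, and
$$
d(\xi_i,\eta_{\hat\pi(i)})\le3\eps+2(\eps+Cs)\le6\eps\qquad\text{for all }i .
$$
The theorem follows from \eqref{sup}. \qed

\section{Proof of the lower bounds}

\begin{theorem}
\label{thm:lower}
For large $n$ and $0\le m\le n^{0.9}$,
$$
\inf_{\hat\pi}\sup_{f\in\cF_2}\E\,\Err(\hat\pi)\ge c\min\{1,(m_2/m)^4\},
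$$
even for estimators that know $f$ and have unlimited running time. Together with Theorem~\ref{thm:upper}, this shows that uniform consistency in $\Err$ over $\cF_2$ is possible if and only if $m/(n^{3/4}\sqrt{\log n})\to\infty$.
\end{theorem}

The weaker criterion $\Loss$ has no such statistical barrier. One can estimate both probability matrices at a polynomial rate \citep{zhang2017} and search over all permutations. Its barrier is computational. Recall that the best known running time for graph isomorphism is quasi-polynomial \citep{babai2016}.

\begin{theorem}
\label{thm:gi}
Let $m=m(n)\le n^{3/4+o(1)}$ and $\delta>0$. Suppose a randomized polynomial-time algorithm achieves $\Loss(\hat\pi)\le n^{-\delta}$ with probability at least $2/3$, for all large $n$ and all $f\in\cF_2$. Then graph isomorphism is in RP.
\end{theorem}

Both proofs have the same two steps. We generate the networks from blurred latent positions, and then show that the blurring hides the overlap. Throughout this section, positions lie on the circle $\mathbb T=\mathbb R/\mathbb Z$. For a symmetric measurable $f_0:\mathbb T^2\to[0,1]$, $\alpha\in(0,1]$ and $\sigma>0$, let
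\begin{equation}
f(x,y)=\alpha\,\E f_0(x+\sigma\zeta,\,y+\sigma\zeta'),\qquad D=\lceil2\alpha n\rceil,
\label{smooth}
\end{equation}
where $\zeta,\zeta'$ are independent standard normal variables. To \emph{blur} a vector of positions is to add independent $N(0,\sigma^2/D)$ noise to its coordinates. The first step uses Gaussian cloning, a device familiar from \citet{brennan2018}.

\begin{lemma}
\label{lem:clone}
There is a Markov kernel $\mathcal K$ with the following property. For every fixed $\xi$, with blurred version $\tilde\xi$, the law of $\mathcal K(\tilde\xi)$ is within total variation distance $ne^{-\alpha n/3}$ of that of the network with graphon \eqref{smooth} and positions $\xi$.
\end{lemma}

\begin{proof}
Declare each pair of nodes active independently with probability $\alpha$. Except with probability $ne^{-\alpha n/3}$, no node belongs to more than $D$ active pairs. In the exceptional case output the empty graph.

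Otherwise give node $i$ independent standard normal variables $\zeta_{i1},\ldots,\zeta_{iD}$, and use a different one for each of its active pairs. Join an active pair with probability $f_0(\xi_i+\sigma\zeta_{ik},\xi_j+\sigma\zeta_{jl})$, where $\zeta_{ik},\zeta_{jl}$ are the variables assigned to it. Leave inactive pairs unjoined. Without the cap $D$, this would give exactly the desired law.

Let $\bar\zeta_i$ be the average of the $D$ variables of node $i$, and put $\tilde\xi_i=\xi_i+\sigma\bar\zeta_i$. Then
$$
\xi_i+\sigma\zeta_{ik}=\tilde\xi_i+\sigma(\zeta_{ik}-\bar\zeta_i).
$$
The residuals $\zeta_{ik}-\bar\zeta_i$ are independent of the averages, so the construction can be run from $\tilde\xi$ alone.
\end{proof}

For $\theta\in\mathbb T$, let $q_\theta$ be the joint density on $\mathbb T^{2n}$ of independently blurred versions of $\xi$ and $\eta+\theta$. Let $K_v$ be the density of $N(0,v)$ modulo one, and put $\rho=m/n$. The second step adapts the cycle computation of \citet{bai2005} and \citet{jiao2025}.

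\begin{lemma}
\label{lem:second}
Let $v=2\sigma^2/D$ and $\kappa_k=\{K_{2kv}(k(\theta-\theta'))-1\}_+$. Then $\kappa_k\le\sqrt D/\sigma$, and
$$
\int q_\theta q_{\theta'}\le\exp\Big(\sum_{k\ge1}\rho^{2k}\kappa_k/k\Big).
$$
\end{lemma}

\begin{proof}
The sum of a unimodal density over integer shifts is at most one plus its maximum. This gives the bound on $\kappa_k$.

We have $q_\theta=\E_{\cM}\prod_{(i,j)\in\cM}K_v(\tilde\eta_j-\tilde\xi_i-\theta)$. Write $q_{\theta'}$ in the same way, using an independent matching $\cM'$. The union of the two matchings consists of paths and alternating cycles, where a shared edge counts as a cycle. A path integrates to one. A cycle with $k$ edges from each matching integrates to $K_{2kv}(k(\theta-\theta'))\le1+\kappa_k$.

Expand the product of these bounds as a sum over families of cycles. Fix $\cM$, and consider potential families with $c_k$ cycles of size $k$ for each $k$. Let $r=\sum_kkc_k$. Such a family corresponds to a permutation of $r$ edges of $\cM$. So there are $(m)_r/\prod_kk^{c_k}c_k!$ of them, where $(m)_r$ is the falling factorial. Each is realized by $\cM'$ with probability $(m)_r/(n)_r^2$. Since $(m)_r/(n)_r\le\rho^r$, the integral is at most
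$$
\sum_{(c_k)}\ \prod_k\frac{(\rho^{2k}\kappa_k/k)^{c_k}}{c_k!}=\exp\Big(\sum_k\rho^{2k}\kappa_k/k\Big),
$$
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In \eqref{smooth} take $f_0=\{1+\cos2\pi(x-y)\}/2$, $\sigma=1$ and $\alpha=\min\{1,(m_2/m)^4\}/1200$. Then
$$
f(x,y)=\frac\alpha2\big\{1+e^{-4\pi^2}\cos2\pi(x-y)\big\}
$$
belongs to $\cF_2$, and $\|f(x,\cdot)-f(y,\cdot)\|_\infty=\alpha e^{-4\pi^2}|\sin\pi(x-y)|$. Moreover $cn^{0.4}\le D\le3\alpha n$, which gives $\rho^2\sqrt D\le0.05\log n$.

Let $\theta,\theta'$ be independent and uniform on an arc of length $1/10$. In Lemma~\ref{lem:second}, the terms with $k\ge2$ sum to $O(\rho^2\log n)=o(1)$. The term with $k=1$ is at most $0.05\log n$. Since $v\le Cn^{-0.4}$, it vanishes unless $|\theta-\theta'|\le n^{-0.1}$. Therefore
$$
\int(\E_\theta q_\theta)^2\le(1+o(1))\big(1+Cn^{-0.1}n^{0.05}\big)=1+o(1).
$$
So the mixture over any such arc is within total variation distance $o(1)$ of the uniform law.

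Now draw a fair bit $\omega$, and draw $\theta$ uniformly from $\omega/2+[0,1/10]$. Blur $\xi$ and $\eta+\theta$ to obtain $\tilde\xi$ and $\tilde\eta$. By the last paragraph, no randomized function of $(\tilde\xi,\tilde\eta)$ guesses $\omega$ with probability above $1/2+o(1)$.

Apply an estimator $\hat\pi$ to $\mathcal K(\tilde\xi)$ and $\mathcal K(\tilde\eta)$. Since $f$ is rotation invariant, Lemma~\ref{lem:clone} shows that these networks, jointly with $\xi$ and $\eta$, follow our model up to $o(1)$ in total variation. If $\Err(\hat\pi)\le c\alpha$ for a small enough $c$, then $\xi_1$ and $\eta_{\hat\pi(1)}$ are within $1/20$ on the circle. The largest blurring error tends to zero in probability. Hence, outside an event of probability $o(1)$, the difference $\tilde\eta_{\hat\pi(1)}-\tilde\xi_1$ is then within $1/10$ of $\theta$ and determines $\omega$. We conclude that $\mathbb P\{\Err(\hat\pi)\le c\alpha\}\le1/2+o(1)$.
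\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gi}]
We may assume that $1/\delta$ is an integer and $\delta\le1/4$. Let $H_1,H_2$ be graphs on $k$ vertices, with $k$ large. Put $n=k^{10/\delta}$, $\sigma=k^{-2}$ and $\alpha=k^{-6}$. Let $B^{(\ell)}_{uv}$ equal $1$ if $u=v$, $1/2$ if $uv$ is an edge of $H_\ell$, and $0$ otherwise.

Divide $\mathbb T$ into equal arcs $I_1,\ldots,I_k$, and let $I_u^\circ$ be the middle half of $I_u$. Define $f_\ell$ by \eqref{smooth}, with $f_0=B^{(\ell)}_{uv}$ on $I^\circ_u\times I^\circ_v$ and $f_0=0$ elsewhere. Its first two derivatives in $x$ are bounded by $\alpha/\sigma^2\le1$, so $f_\ell\in\cF_2$. For $x\in I_u$ put $\varphi(x)=\mathbb P(x+\sigma\zeta\in I_u^\circ)$. The Gaussian tail bound gives
\begin{equation}
f_\ell(x,y)=\alpha B^{(\ell)}_{uv}\varphi(x)\varphi(y)+O(e^{-k^2/32}),\qquad x\in I_u,\ y\in I_v .
\label{blocks}
\end{equation}

We first show that the algorithm succeeds on $f_1$ without any overlap. We have
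$$
\rho^2\sqrt D/\sigma\le Ck^{-1}m^2n^{-3/2}\le Ck^{-1}n^{o(1)}\to0 .
$$
By Lemma~\ref{lem:second} with $\theta=\theta'=0$, the laws of $(\tilde\xi,\tilde\eta,\mathcal K(\tilde\xi),\mathcal K(\tilde\eta))$ under overlaps $m$ and $0$ differ by $o(1)$ in total variation. Under either law, with probability $1-o(1)$, evaluating the loss at the blurred positions changes it by $O(k\sqrt{\log n/n})=o(n^{-\delta})$. By Lemma~\ref{lem:clone}, the algorithm therefore has loss at most $2n^{-\delta}$ on two independent samples from $f_1$, with probability at least $2/3-o(1)$.

The reduction samples independent networks from $f_1$ and $f_2$, remembers their positions, and runs the algorithm. This takes polynomial time, with negligible rounding error. Suppose that $H_1\cong H_2$. By \eqref{blocks}, permuting the arcs carries $f_1$ to $f_2$ up to $O(e^{-k^2/32})$. Coupling the edges then shows that $\Loss(\hat\pi)\le3k^{-10}$ with probability at least $2/3-o(1)$. In that case, at most a fraction $Ck^{-8}$ of the matched entries differ by more than $\alpha/10$.

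With probability $1-o(1)$, network 1 has at least $n/(8k)$ nodes in the middle quarter of each $I_u$, where $\varphi=1-o(1)$. Choose $i_u,j_u$ independently and uniformly among them. By a union bound, except with probability $O(k^{-4})$,
\begin{equation}
\big|\alpha^{-1}W^{(2)}_{\hat\pi(i_u)\hat\pi(j_v)}-B^{(1)}_{uv}\big|\le0.1+o(1)\qquad\text{for all }u,v .
\label{read}
\end{equation}
For $u=v$, \eqref{blocks} and \eqref{read} force $\hat\pi(i_u)$ and $\hat\pi(j_u)$ into the same arc $I_{\gamma(u)}$, both with $\varphi\ge0.9-o(1)$. For general $u,v$ they then give
$$
\big|B^{(2)}_{\gamma(u)\gamma(v)}-B^{(1)}_{uv}\big|\le0.3+o(1),
$$
so these entries are equal. Only diagonal entries equal one, so $\gamma$ is injective, and hence an isomorphism.

The reduction computes $\gamma$ and accepts only after verifying that it is an isomorphism. It never accepts a non-isomorphic pair, and it accepts an isomorphic pair with probability at least $1/2$.
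\end{proof}

\section{Discussions}

The threshold has a simple reading in terms of sampling. Two independent surveys of $n$ people from a population of size $M$ share about $n^2/M$ of them. This overlap passes $m_2$ when $n$ is of order $M^{4/5}(\log M)^{2/5}$, so each survey may cover a vanishing part of the population.

Continuity of the graphon is essential to Theorem~\ref{thm:upper}, because it supplies the many covered bins in \eqref{covered}. In the symmetric two-block model, the computation of Lemma~\ref{lem:second} applies to the unblurred labels with $\kappa_k\le1$. No overlap $m=o(n)$ then reveals which block corresponds to which. For this task, a smooth graphon of infinite rank is easier than a model with two blocks.

We have not optimized the running time or the power of $m_\beta/m$ in the error. The main open question is the critical exponent for $\cF_1$. A Lipschitz graphon can have a co-degree density that oscillates at every scale, and our projection removes the effect of the distortion only to first order. We do not know whether a finer correction can lower $6/7$ to $3/4$.

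\begin{thebibliography}{99}\small

\bibitem[Babai(2016)]{babai2016}
L.~Babai. Graph isomorphism in quasipolynomial time. In \emph{STOC}, 2016.

\bibitem[Bai and Hsing(2005)]{bai2005}
Z.~Bai and T.~Hsing. The broken sample problem. \emph{Probab. Theory Related Fields}, 131, 2005.

\bibitem[Barbour and Hall(1984)]{barbour1984}
A.~D. Barbour and P.~Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.}, 95, 1984.

\bibitem[Brennan et~al.(2018)]{brennan2018}
M.~Brennan, G.~Bresler, and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In \emph{COLT}, 2018.

\bibitem[Chan et~al.(2014)]{chan2014}
S.-O. Chan, I.~Diakonikolas, G.~Valiant, and P.~Valiant. Optimal algorithms for testing closeness of discrete distributions. In \emph{SODA}, 2014.

\bibitem[Ding and Li(2023)]{ding2023}
J.~Ding and Z.~Li. A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation. arXiv:2306.00266, 2023.

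\bibitem[Ding et~al.(2021)]{ding2021}
J.~Ding, Z.~Ma, Y.~Wu, and J.~Xu. Efficient random graph matching via degree profiles. \emph{Probab. Theory Related Fields}, 179, 2021.

\bibitem[Hu et~al.(2020)]{hu2020}
Y.~Hu, W.~Wang, and Y.~Yu. Graph matching beyond perfectly-overlapping Erd\H{o}s--R\'enyi random graphs. arXiv:2006.03284, 2020.

\bibitem[Huang et~al.(2024)]{huang2024}
D.~Huang, X.~Song, and P.~Yang. Information-theoretic thresholds for the alignments of partially correlated graphs. arXiv:2406.05428, 2024.

\bibitem[Huang et~al.(2026)]{huang2026}
D.~Huang, A.~Jiao, S.~Li, and Z.~Li. Graph matching in random geometric graphs I: Efficient algorithms. arXiv:2610.16675, 2026.

\bibitem[Huang and Yang(2026)]{huangyang2026}
D.~Huang and P.~Yang. Sample complexity of correlation detection in Erd\H{o}s--R\'enyi graphs. arXiv:2601.13966, 2026.

\bibitem[Jiao et~al.(2025)]{jiao2025}
S.~Jiao, Y.~Wu, and J.~Xu. The broken sample problem revisited: Proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

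\bibitem[Qi et~al.(2025)]{qi2025}
T.~Qi, V.~Andersson, P.~Viechnicki, and V.~Lyzinski. Asymptotically perfect seeded graph matching without edge correlation (and applications to inference). arXiv:2506.02825, 2025.

\bibitem[Rudelson and Vershynin(2013)]{rudelson2013}
M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.

\bibitem[Wang et~al.(2022)]{wang2022}
H.~Wang, Y.~Wu, J.~Xu, and I.~Yolou. Random graph matching in geometric models: the case of complete graphs. In \emph{COLT}, 2022.

\bibitem[Yomdin(1983)]{yomdin1983}
Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264, 1983.

\bibitem[Zhang(2018a)]{zhang2018a}
Y.~Zhang. Consistent polynomial-time unseeded graph matching for Lipschitz graphons. arXiv:1807.11027, 2018.

\bibitem[Zhang(2018b)]{zhang2018b}
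Y.~Zhang. Unseeded low-rank graph matching by transform-based unsupervised point registration. arXiv:1807.04680, 2018.

\bibitem[Zhang et~al.(2017)]{zhang2017}
Y.~Zhang, E.~Levina, and J.~Zhu. Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika}, 104, 2017.

\end{thebibliography}
\end{document}
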